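# Post-Hoc Robustness of Pairwise Independent Histogram Estimation and the Role of Category Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

PI-RAPPOR compresses a locally differentially private histogram report to two field elements. Each of the $k$ categories is labeled by a field element, customarily $0,\ldots,k-1$. This choice affects neither privacy, nor variance, nor the known error rates under attack. We show that it decides how well a server can defend against forged reports. With consecutive labels, the best possible server suffers attack-dependent $\ell_1$ error $\Theta(mk/(\epsilon\log k))$ from $m$ forged reports. Consistency checks therefore gain exactly one logarithmic factor over the standard estimator, which answers a question of Sun, Imola, and He in the negative. For arbitrary labels, one Fourier-analytic parameter of the label set determines the attack-dependent error up to a factor $\log k$. Explicit Sidon labels reduce it to $\Theta(m\sqrt k/\epsilon)$, the rate previously obtained for PI-RAPPOR with zero-knowledge proofs. For labels drawn at random from $\{0,\ldots,2k-1\}$, we attain this optimal rate in nearly linear time, even against an adversary that sees every report before choosing whom to corrupt.

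## 1 Introduction

In histogram estimation under local differential privacy (LDP), each of $n$ clients randomizes one of $k$ categorical values, and a server estimates the count of every category. An honest report says little about its input, so the server must amplify all reports, including forged ones. For privacy parameter $\epsilon\le1$, an adversary with $m$ forged reports can cause $\ell_1$ error of order $m\sqrt k/\epsilon$ against any noninteractive mechanism, and of order $mk/\epsilon$ against several popular ones [1, 7, 8].

Sun, Imola, and He [20] study two defenses. The first is verification, in which commitments and zero-knowledge proofs leave a malicious client only the option of withholding its report. For PI-RAPPOR [10], this lowers the attack term from $mk/\epsilon$ to $m\sqrt k/\epsilon$. The second is a post-hoc consistency check, run by the server alone. They give a check for RAPPOR with attack term about $mk^{3/4}/\epsilon$, and they leave open whether PI-RAPPOR admits a comparable one.

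PI-RAPPOR has a design choice that does not appear in this analysis. A report is an affine function on a prime field $\mathbb F_q$, and a category is decoded by evaluating that function at the category's *label*. The labels are normally consecutive integers. The proofs of privacy, accuracy, and error under attack use only that they are distinct. We ask: *Does it matter which field elements name the categories?*

It matters by a factor of $\sqrt k/\log k$. With consecutive labels, very different populations produce nearly identical report distributions, and a few forged reports erase the difference. With other labels, the same randomizer on the same report space matches the error rate of the verified protocol without any cryptography.

Table 1 lists the bounds. We prove the following.

- **A tight bound for consecutive labels.** For every field size, the optimal attack term is $\Theta(mk/(\epsilon\log k))$. At $k=4095$, corrupting $0.75\%$ of clients makes two populations with disjoint supports perfectly indistinguishable **(Section 4)**.
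- **A characterization for arbitrary labels.** We bound the error of every label set above and below by one parameter. The bounds differ by a factor $\log k$ in the attack term, and both are attained. Sidon sets give explicit optimal labels **(Section 5)**.
- **An optimal check in nearly linear time.** For random labels, we give a check with error $O((k\sqrt n+m\sqrt k)/\epsilon)$ that does not need to know $m$. To our knowledge, no earlier protocol combines this rate under adaptive corruption with logarithmic-size reports and nearly linear server time **(Section 6)**.

**Table 1.** Attack terms for $0<\epsilon\le1$, without the factor $1/\epsilon$ and the trivial cap $n$. Every row has sampling error $O(k\sqrt n/\epsilon)$. The last three rows are tight over all estimators. A PI-RAPPOR report has $O(\log q)$ bits.

| Protocol | Attack term | Cost |
|---|---|---|
| RAPPOR, pairwise check [20] | $mk^{3/4}(\log n)^{1/4}$ | $k$-bit reports, $O(n^2k)$ time |
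| RAPPOR, filtering [8] | $m\sqrt{k\log(n/m)}$ | $k$-bit reports, semidefinite programs |
| HST, corruptions fixed in advance [7, 20] | $m\sqrt k$ | $nk$ public bits, $O(nk)$ time |
| PI-RAPPOR, standard estimator [20] | $mk$ | |
| PI-RAPPOR, verified [20] | $m\sqrt k$ | three messages, two proofs |
| PI-RAPPOR, consecutive labels | $mk/\log k$ | |
| PI-RAPPOR, Sidon labels | $m\sqrt k$ | $q>8k^2$ |
| PI-RAPPOR, random labels | $m\sqrt k$ | $q\ge4k$, $\widetilde O(n+k)$ time |

### 1.1 Related Work

**Manipulation of LDP histograms.** Cheu, Smith, and Ullman [7] and Cao, Jia, and Gong [5] began the systematic study of these attacks; Li et al. [14] survey the defenses. Acharya, Sun, and Zhang [1] and Chhor and Sentenac [8] sharpen the lower bound over all mechanisms. The closest work is [20], whose lower bound for PI-RAPPOR concerns the standard linear estimator. Ours concerns every estimator. We use the usual two-point argument for contamination [6, 8] and minimum-distance estimation [22].

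**Linear hashing on progressions.** Pătraşcu and Thorup [15] show that common pairwise independent hash functions behave badly on consecutive keys. Kesten [13] shows that the discrepancy of $k$ steps of a random rotation is typically of order $\log k$. Our attack exploits the same cancellation. The matching upper bound requires showing that no choice of weights cancels further. The fourth-moment argument for Sidon sets is classical [18].

**Sparse recovery.** Our efficient check uses unused labels as parity checks, as in decoding by linear programming [4] with Fourier measurements [17]. Its objective is a square-root Lasso [3]. Known results on proportional subsets of a bounded orthonormal system compare $L_1$ and $L_2$ norms and lose logarithmic factors [11]. We need only the $\ell_1$ norm of the coefficients, and Lemma 6.1 bounds it without loss. Its proof applies Maurey's sampling argument [16] at each threshold, as in margin bounds for voting classifiers [19].

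## 2 Preliminaries

Throughout, $0<\epsilon\le1$, $k\ge4$, $1\le m\le n$, and $q\ge k$ is prime. The letters $c$ and $C$ denote positive absolute constants that may change between uses. Logarithms are natural. The expectation of a function on $\mathbb F_q$ or $\mathbb F_q^2$ is taken under the uniform distribution.

### 2.1 PI-RAPPOR with a Label Set

A *label set* is a set $S\subseteq\mathbb F_q$ of size $k$. We identify each category with its label. Let $\alpha=(1+e^{\epsilon/2})^{-1}\in(3/8,1/2)$, and assume, as in [20], that $\alpha q$ is an integer. Put
$$f(x)=\mathbb 1[x\in\{0,\ldots,\alpha q-1\}]-\alpha,\qquad \theta=e^{\epsilon/2}-e^{-\epsilon/2}\in[\epsilon,\,1.05\epsilon].$$
A client with label $x$ reports $(u,v)\in\mathbb F_q^2$ with probability
$$q^{-2}\bigl(1+\theta f(u+vx)\bigr).\tag{1}$$
This equals $q^{-2}e^{\pm\epsilon/2}$, so the mechanism is $\epsilon$-LDP for every $S$. The second coordinate $v$ is uniform for every input.

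For $w\in\mathbb R^S$, define
$$Tw(u,v)=\sum_{x\in S}w_xf(u+vx).$$
By (1), input distributions $p$ and $p'$ give report distributions at total variation distance $\frac\theta2\mathbb E|T(p-p')|$. We call $w$ *balanced* if $w\ne0$ and $\sum_xw_x=0$.

### 2.2 Harmonics of a Report

Write $e_q(x)=e^{2\pi\mathrm ix/q}$ and $\hat w(\xi)=\sum_xw_xe_q(\xi x)$. Then $\mathbb E|\hat w|^2=\|w\|_2^2$ and $\|w\|_\infty\le\mathbb E|\hat w|$. Expand $f(x)=\sum_{0<|h|<q/2}c_he_q(hx)$. Summing a geometric series gives
$$\frac{|\sin\pi h\alpha|}{\pi|h|}\le|c_h|=\frac{|\sin\pi h\alpha|}{q\,|\sin(\pi h/q)|}\le\frac1{2|h|},$$
and
$$Tw(u,v)=\sum_{0<|h|<q/2}c_h\,e_q(hu)\,\hat w(hv).\tag{2}$$

Call an integer $1\le h<q/2$ *useful* if $|\sin\pi h\alpha|\ge1/2$, in which case $|c_h|\ge1/(2\pi h)$. The integer $1$ is useful, with $|c_1|\ge1/4$. Of any two consecutive integers in this range, at least one is useful, because one of $h\alpha$ and $(h+1)\alpha$ is at distance at least $\alpha/2>1/6$ from $\mathbb Z$.

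## 3 Problem Setup

The clients' inputs have count histogram $F\in\mathbb R^S$, and their honest reports $y_i=(u_i,v_i)$ are independent. The label set is public.

**Definition 3.1 (Output manipulation).** An *adaptive* adversary sees all inputs and honest reports and then replaces at most $m$ reports. An *oblivious* adversary fixes at most $m$ clients in advance and draws their reports independently from a fixed distribution.

The *error* of an estimator $\widehat F$ is the supremum of $\mathbb E\|\widehat F-F\|_1$ over inputs and adversaries. All our upper bounds hold against adaptive adversaries, and all our lower bounds use oblivious ones. The threat model of [20] lies between the two. The server replaces a missing report by $(0,0)$, so the upper bounds also cover selective dropout. The zero estimator has error $n$.

The next two lemmas reduce both kinds of bound to properties of $T$.

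**Lemma 3.2 (Indistinguishable populations).** *For every balanced $w\in\mathbb R^S$, every estimator has error at least*
$$c\min\left\{n,\ \frac{m\|w\|_1}{\epsilon\,\mathbb E|Tw|}\right\}.$$

**Lemma 3.3 (Minimum-distance check).** *Let $\Phi$ be a family of tests $\phi:\mathbb F_q^2\to[-B,B]$. Suppose that:*

1. *for every balanced $w$, some $\phi\in\Phi$ has $\mathbb E[\phi\,Tw]\ge c\|w\|_1$;*
2. *for all inputs, the honest reports satisfy $\mathbb E\sup_{\phi\in\Phi}\left|\sum_i(\phi(y_i)-\mathbb E\phi(y_i))\right|\le\Delta$.*

*Then some estimator has error $O((\Delta+mB)/\epsilon)$.*

*Proof sketch.* In the first lemma, forged reports fill in the difference between two report distributions. In the second, the server outputs the histogram that best matches all tests. See Appendices A.1 and A.2. ∎

Each of our tests is specified by a useful harmonic $h(v)$ and a weight $\lambda(v)\in\mathbb C$ for every $v$:
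$$\phi(u,v)=\operatorname{Re}\left[\lambda(v)\,\frac{|c_{h(v)}|}{c_{h(v)}}\,e_q(-h(v)u)\right].$$
By (2), such a test satisfies
$$\mathbb E[\phi\,Tw]=\frac1q\sum_v|c_{h(v)}|\operatorname{Re}\bigl[\lambda(v)\,\hat w(h(v)v)\bigr].\tag{3}$$

## 4 Analysis of Consecutive Labels

Let $S=\{0,\ldots,k-1\}$. The results apply equally to any arithmetic progression $\{a+dj\}$, through the substitution $(u,v)\mapsto(u+va,vd)$.

By (2), the coefficient $\hat w(\xi)$ is visible with strength about $1/h$ in the reports with $v=\xi/h$. If $\hat w$ is concentrated on few frequencies, the adversary has to cover only a few values of $v$, at total cost proportional to $\sum_h1/h$. The first lemma bounds this cost.

**Lemma 4.1.** *For every label set $S$ of size $k$ and every $w\in\mathbb R^S$, we have $\mathbb E|Tw|\le(2+\log k)\,\mathbb E|\hat w|$.*

*Proof sketch.* Use the triangle inequality for $|h|\le k$ and Parseval's identity for the rest. See Appendix A.3. ∎

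The adversary might pay less by choosing frequencies whose quotients $\xi/h$ coincide, so that one forged report hides several of them. The second lemma limits such coincidences. For an integer $\ell\ge1$, a *cell* is an interval of integers inside $\{1,\ldots,q-1\}$ whose size lies in $[\ell,2\ell)$.

**Lemma 4.2.** *Let $k$ be sufficiently large, let $1\le\ell\le q/k$, and let $\Lambda$ be a union of $R\le\log^3k$ disjoint cells. For every integer $H\in[k^{1/20},k^{1/10}]$, the set*
$$V_H=\{v\in\mathbb F_q:\ hv\in\Lambda\text{ for some useful }h\in[H,2H)\}$$
*has size at least $cH\ell R^{3/4}$.*

*Proof sketch.* A sieve removes coincidences in which the two harmonics have a ratio of small integers. Counting lattice points in thin rectangles shows that the other coincidences are rare. See Appendix A.4. ∎

**Theorem 4.3 (Consecutive labels).** *For $S=\{0,\ldots,k-1\}$ and every prime $q\ge k$, every estimator has error*
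$$\Omega\left(\min\left\{n,\frac{mk}{\epsilon\log k}\right\}\right),$$
*and some estimator has error*
$$O\left(\frac{k\sqrt n}\epsilon+\frac{mk}{\epsilon\log k}\right).$$

*Proof sketch.* For the lower bound, take $w$ to be the difference of two triangular profiles, one on each half of the domain. For the upper bound, first-harmonic tests detect every $w$ whose transform is spread out. Otherwise, $\hat w$ has $O(\log^2k)$ tall peaks that carry much of its energy, and Lemma 4.2 lets the server test them on $\Omega(\log k)$ scales of harmonics. See Appendix A.5. ∎

The constants in the attack are small. Take $k=4095$, the largest domain evaluated in [20], and any $\epsilon\le1$. If each client is corrupted independently with probability $0.0075$, the two triangular populations can be made to produce exactly the same distribution of reports. They have no category in common.

### 4.1 Comparison with Verification

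Verified PI-RAPPOR keeps its sampling error rate for $m=O(\sqrt{nk})$ [20]. Comparing the terms in Theorem 4.3 gives the corresponding threshold without verification.

**Corollary 4.4.** *Suppose $k\sqrt n/\epsilon=o(n)$. With consecutive labels, error $O(k\sqrt n/\epsilon)$ under output manipulation is achievable if and only if $m=O(\sqrt n\log k)$.*

Thus, for consecutive labels, no server-side processing can replace verification. In particular, no consistency check achieves an attack term $mk^{1-\delta}/\epsilon$ for a fixed $\delta>0$.

## 5 Analysis of Arbitrary Labels

For a label set $S$, define
$$\kappa(S)=\max_{w\in\mathbb R^S\text{ balanced}}\frac{\|w\|_1}{\mathbb E|\hat w|}.$$
This parameter is large when a vector spread over $S$ can have a concentrated Fourier transform.

**Theorem 5.1 (Arbitrary labels).** *For every label set $S$, every estimator has error*
$$\Omega\left(\min\left\{n,\ \frac m\epsilon\left(\sqrt k+\frac{\kappa(S)}{\log k}\right)\right\}\right),$$
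*and some estimator has error $O\bigl(\kappa(S)(\sqrt{nk}+m)/\epsilon\bigr)$.*

*Proof sketch.* Lemmas 3.2 and 4.1 give the lower bound. A net of first-harmonic tests gives the upper bound. See Appendix A.6. ∎

A set is *Sidon* if $a+b=a'+b'$ within it implies $\{a,b\}=\{a',b'\}$. For a prime $p\in[k,2k]$, the integers $2pj+(j^2\bmod p)$ with $0\le j<k$ form a Sidon set [9]. They are smaller than $4k^2$, so they remain Sidon in $\mathbb F_q$ whenever $q>8k^2$.

**Corollary 5.2 (Sidon labels).** *If $S$ is Sidon, then $\kappa(S)\le\sqrt{2k}$, and some estimator has error $O((k\sqrt n+m\sqrt k)/\epsilon)$.*

Neither dependence on $\kappa(S)$ in the attack term can be improved. Sidon labels have attack term $\Theta(m\kappa(S)/\epsilon)$. Consecutive labels have $\kappa(S)=\Theta(k)$ and attack term $\Theta(m\kappa(S)/(\epsilon\log k))$.

## 6 An Efficient Consistency Check for Random Labels

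Assume $q\ge4k$, and let $S$ be a uniformly random $k$-subset of $\{0,\ldots,2k-1\}$, drawn once and published. The server can decode reports at unused labels, whose true counts are zero. It explains what it sees there by a small combination of waves, and subtracts that combination from the real counts.

Let $N$ be the power of two in $[6k,12k)$, and let $\Omega=\{-2k+1,\ldots,-2k+N\}$. The unused labels are $D=\Omega\setminus S$. Let $W$ be the Fourier matrix $W_{jb}=e^{2\pi\mathrm ijb/N}$, with $j\in\Omega$ and $0\le b<N$. Define the window
$$\omega=\tfrac1{2k}\,\mathbb 1_{[0,4k-2]}*\mathbb 1_{[-2k+1,0]}.$$
It takes values in $[0,1]$, equals $1$ on $[0,2k-1]$, and is supported on $[-2k+1,4k-2]\subseteq\Omega$.

**Algorithm 1 (Unused-label check).** Given the received reports $(u_i,v_i)$:

1. Compute $z_j=\dfrac{\omega(j)}{\theta c_{-1}}\displaystyle\sum_ie_q(u_i+v_ij)$ for all $j\in\Omega$.
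2. Find $\hat\beta\in\mathbb C^N$ that minimizes $Q(\beta)=\|(z-W\beta)_D\|_2+\|\beta\|_1$ to within a factor of $3$.
3. Output $\widehat F=\operatorname{Re}(z-W\hat\beta)_S$.

The analysis rests on the fact that a small combination of waves cannot be large on $S$ and small on $D$. Write $\Psi(\beta)=\|(W\beta)_D\|_2+\|\beta\|_1$.

**Lemma 6.1.** *With probability at least $1-k^{-2}$ over $S$, every $\beta\in\mathbb C^N$ satisfies*
$$\|(W\beta)_S\|_1\le C\sqrt k\,\Psi(\beta)\qquad\text{and}\qquad\|W\beta\|_2\le C(\log k)^{3/2}\,\Psi(\beta).$$

*Proof sketch.* At each dyadic threshold, compare the numbers of large coordinates in $S$ and in $D$. For the $\ell_1$ norm, the resulting errors decay geometrically with the threshold. See Appendix A.7. ∎

**Theorem 6.2 (Random labels).** *For every $S$ satisfying the inequalities of Lemma 6.1, and for all $n$ and $m$, Algorithm 1 has error*
$$O\left(\frac{k\sqrt n}\epsilon+\frac{m\sqrt k}\epsilon\right).$$
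*It can be implemented with $O((n+k\log k)\log(2n)+k\log^5k)$ arithmetic operations.*

*Proof sketch.* Each forged report adds to $z$ a vector $W\beta$ with $\|\beta\|_1=O(1/\epsilon)$. The first inequality of Lemma 6.1 then bounds the error. The second makes restarted subgradient descent converge quickly. See Appendix A.8. ∎

### 6.1 Discussions and Limitations

Relabeling changes the dictionary that clients use, although it leaves the randomizer untouched. It cannot help with reports already collected under consecutive labels, and Theorem 4.3 shows that little else can.

Our results are theoretical and cover only $\epsilon\le1$. We have not optimized constants or run experiments. The estimators of Theorems 4.3 and 5.1 use exhaustive search, and the logarithmic gain in Theorem 4.3 is proved only for very large $k$. We do not know an efficient optimal check for Sidon labels. We also do not know whether consecutive labels are the worst choice up to a constant factor. Theorem 5.1 shows that their attack term is within a factor $O(\log k)$ of the worst.

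## 7 Conclusion

Pairwise independence gives PI-RAPPOR the accuracy of RAPPOR, but it does not determine what a server can recover under attack. That depends on the additive structure of the labels. Consecutive labels limit every consistency check to a logarithmic gain. Sidon and random labels give the optimal attack term, and random labels give it in nearly linear time.

## References

[1] J. Acharya, Z. Sun, and H. Zhang. Robust testing and estimation under manipulation attacks. *ICML*, 2021. arXiv:2104.10740.

[2] C. Anderson and M. D. Dahleh. Rapid computation of the discrete Fourier transform. *SIAM J. Sci. Comput.*, 1996.

[3] A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 2011.

[4] E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.

[5] X. Cao, J. Jia, and N. Z. Gong. Data poisoning attacks to local differential privacy protocols. *USENIX Security*, 2021.

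[6] M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.

[7] A. Cheu, A. Smith, and J. Ullman. Manipulation attacks in local differential privacy. *IEEE S&P*, 2021. arXiv:1909.09630.

[8] J. Chhor and F. Sentenac. Robust estimation of discrete distributions under local differential privacy. *ALT*, 2023. arXiv:2202.06825.

[9] P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*, 1941.

[10] V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. *ICML*, 2021.

[11] O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. 2008. arXiv:0801.3556.

[12] H. Halberstam and H.-E. Richert. *Sieve Methods*. Academic Press, 1974.

[13] H. Kesten. Uniform distribution mod 1. *Ann. of Math.*, 1960.

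[14] X. Li, X. Ren, S. Yang, Q. Han, K. Lei, and H. Wang. Data poisoning attacks and defenses to local differential privacy protocols: a survey. 2026. arXiv:2612.02541.

[15] M. Pătraşcu and M. Thorup. On the $k$-independence required by linear probing and minwise independence. *ICALP*, 2010.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.

[17] M. Rudelson and R. Vershynin. Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements. 2006. arXiv:math/0602559.

[18] W. Rudin. Trigonometric series with gaps. *J. Math. Mech.*, 1960.

[19] R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin. *Ann. Statist.*, 1998.

[20] H. Sun, J. Imola, and X. He. Robust, lightweight locally differentially private histogram estimation and the role of dropout attacks. 2026. arXiv:2611.24623.

[21] T. Yang and Q. Lin. RSG: beating subgradient method without smoothness and strong convexity. *JMLR*, 2018.

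[22] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## A Proofs

### A.1 Proof of Lemma 3.2

Scale $w$ so that $w=p-p'$ for distributions $p,p'$ with disjoint supports. Their report distributions are at total variation distance
$$\tau=\theta\,\mathbb E|Tw|/\|w\|_1.\tag{4}$$
Let $\gamma=m/(8n)$ and $s=\min\{1,\gamma/\tau\}$. It suffices to prove that the error is at least $ns/32$. Changing the input of one corrupted client changes $F$ by $2$ in $\ell_1$ and leaves the reports unchanged. The error is therefore at least $1$, and we may assume $ns\ge32$.

In world 0, draw the inputs independently from $p$. In world 1, draw them from $(1-s)p+sp'$. The honest report distributions $P_0,P_1$ are at distance $s\tau\le\gamma$. Hence $(1-\gamma)\max\{P_0,P_1\}$ has mass at most $(1-\gamma)(1+\gamma)\le1$, and some distribution $P^*$ dominates it. In world $b$, corrupt each client independently with probability $\gamma$, and draw its report from $(P^*-(1-\gamma)P_b)/\gamma$. In both worlds, the reports are independent samples from $P^*$.

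By Markov's inequality, at most $m$ clients are corrupted with probability at least $7/8$. Let $X$ count the inputs in the support of $p'$. In world 0, $X=0$. In world 1, Chebyshev's inequality gives $X\ge ns/2$ with probability at least $1-4/(ns)\ge7/8$.

The sum $\widehat X$ of $\widehat F$ over that support has the same law in both worlds. One of the events $\widehat X\ge ns/4$ and $\widehat X<ns/4$ has probability at least $1/2$. So in one world, with probability at least $1/4$, at most $m$ clients are corrupted and $|\widehat X-X|\ge ns/4$. By averaging, some fixed inputs and some fixed set of at most $m$ corrupted clients give expected error at least $ns/16$. ∎

### A.2 Proof of Lemma 3.3

For a histogram $F'$ of $n$ inputs, let $\mu_\phi(F')=n\,\mathbb E\phi+\theta\,\mathbb E[\phi\,TF']$. By (1), this is the mean of $\sum_i\phi(y_i)$ under $F'$. Given received reports $\tilde y_i$, output a histogram $\widehat F$ that minimizes
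$$d(F')=\sup_{\phi\in\Phi}\Bigl|\sum_i\phi(\tilde y_i)-\mu_\phi(F')\Bigr|.$$
Replacing $m$ reports changes each sum by at most $2mB$, so $\mathbb E\,d(F)\le\Delta+2mB$. The vector $w=\widehat F-F$ is zero or balanced, and
$$c\theta\|w\|_1\le\sup_\phi|\mu_\phi(\widehat F)-\mu_\phi(F)|\le d(\widehat F)+d(F)\le2d(F).$$
Taking expectations proves the lemma. ∎

### A.3 Proof of Lemma 4.1

For $h\ne0$, the element $hv$ is uniform when $v$ is. The terms of (2) with $|h|\le k$ therefore contribute at most
$$\sum_{0<|h|\le k}\frac{\mathbb E|\hat w|}{2|h|}\le(1+\log k)\,\mathbb E|\hat w|$$
to $\mathbb E|Tw|$. By orthogonality in $u$, the sum of the remaining terms has second moment at most
$$\sum_{|h|>k}\frac{\|w\|_2^2}{4h^2}\le\frac{\|w\|_2^2}{2k}\le\|w\|_\infty^2\le(\mathbb E|\hat w|)^2.$$
So it contributes at most $\mathbb E|\hat w|$. ∎

### A.4 Proof of Lemma 4.2

**A lattice count.** For $z\in\mathbb F_q$, the lattice $L_z=\{(d,y)\in\mathbb Z^2:y\equiv dz\pmod q\}$ has determinant $q$. Let $X,Y\ge1$ with $XY<q$, and let $M\ge2$ be an integer. We claim that
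$$\#\{z\ne0:\text{some axis-parallel }X\times Y\text{ rectangle contains }M\text{ points of }L_z\}\le\frac{8XY}{M^2}.\tag{5}$$
A nondegenerate lattice triangle has area at least $q/2$, while a triangle in the rectangle has area at most $XY/2$. So the $M$ points are collinear. Two of them then differ by a nonzero vector $(d,y)$ with $0\le d\le X/(M-1)$ and $|y|\le Y/(M-1)$. Since $z\ne0$ and $d,|y|<q$, both coordinates are nonzero, and they determine $z$. There are at most $2XY/(M-1)^2\le8XY/M^2$ such vectors, which proves (5).

**Sieving the harmonics.** We use the following case of the fundamental lemma of sieve theory [12, Theorem 2.5], in which two residue classes are removed for each odd prime. If $A_0\ge3$ and $H\ge A_0^C$, then at least $cH/\log^2A_0$ integers $h\in[H,2H-1)$ satisfy $h\equiv1\pmod4$ and have $h(h+1)$ free of odd prime factors at most $A_0$.

Take $A_0=C_1R^3$, where the constant $C_1$ is chosen below. The condition $H\ge A_0^C$ holds for large $k$. Let $\mathcal H$ be the set of useful $h\in[H,2H)$ that are divisible neither by $4$ nor by an odd prime at most $A_0$. One of $h,h+1$ is useful, so
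$$|\mathcal H|\ge\delta H,\qquad\delta=c/\log^2A_0.$$

Suppose $h\ne h'$ lie in $\mathcal H$, and write $h/h'=a/b$ in lowest terms. Each of $a,b$ is $1$, $2$, or larger than $A_0$. Since $1/2<a/b<2$ and $a\ne b$, they cannot both lie in $\{1,2\}$. Hence $a>A_0/2$.

**One cell.** For a cell $J$, let $\mu(v)=\#\{h\in\mathcal H:hv\in J\}$ and $V(J)=\{v:\mu(v)\ge1\}$. Note that $0\notin V(J)$. Applying (5) to an $H\times2\ell$ rectangle gives $\#\{v:\mu(v)\ge M\}\le16H\ell/M^2$ for $M\ge2$. For every integer $M_0\ge1$, it follows that
$$\delta H\ell\le\sum_v\mu(v)=\sum_{M\ge1}\#\{v:\mu(v)\ge M\}\le M_0|V(J)|+\frac{16H\ell}{M_0}.$$
Taking $M_0=\lceil32/\delta\rceil$ gives
$$|V(J)|\ge cH\ell/\log^4A_0.\tag{6}$$

**Two cells.** Let $J,J'$ be disjoint cells. For a power of two $A<2H$, call $(a,b,z)$ a *collision* if $a\in[A,2A)$ and $b\in[1,4A)$ are coprime, $az\in J$, and $bz\in J'$. Let $Z_A$ be the set of $z$ that occur in collisions, and let $\nu$ be the number of pairs $(a,b)$ that occur. For large $k$, we have $384A^3\ell<q$. We bound $|Z_A|$ in three ways.

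(i) The pair $(az,bz)\in J\times J'$ determines $a/b$ in $\mathbb F_q$. Any two admissible pairs satisfy $|ab'-a'b|<8A^2<q$, so it determines $(a,b)$, and hence $z$. Thus $|Z_A|\le4\ell^2$.

(ii) Suppose $(a,b,z)$ and $(a,b,z')$ are collisions. Then $a(z-z')\equiv y$ and $b(z-z')\equiv y'$ for integers with $|y|,|y'|<2\ell$. We have $by\equiv ay'$ and $|by-ay'|<12A\ell<q$. So $by=ay'$, and $a$ divides $y$. Given $z$, the integer $y$ determines $z'$. Thus $|Z_A|\le\nu(1+4\ell/A)$.

(iii) Fix a collision $(a,b,z)$. For any collision $(a',b',z')$,
$$(ab'-a'b)z=b'(az-a'z')-a'(bz-b'z').$$
The right side is congruent to an integer of absolute value below $12A\ell$. The integer $ab'-a'b$ determines $a'$ modulo $a$, hence $a'\in[A,2A)$, and hence $b'$. So $L_z$ has $\nu$ distinct points in a $16A^2\times24A\ell$ rectangle. This holds for every $z\in Z_A$. If $\nu\ge2$, then (5) gives $|Z_A|\le CA^3\ell/\nu^2$.

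If $\ell\le A^{3/5}$, use (i). If $\ell>A^{3/5}$ and $\nu\le A^{6/5}$, use (ii) together with $1+4\ell/A\le5\ell A^{-3/5}$. If $\nu>A^{6/5}$, use (iii). In every case,
$$|Z_A|\le C\ell A^{3/5}.$$

Now let $v\in V(J)\cap V(J')$, with $hv\in J$ and $h'v\in J'$ for $h,h'\in\mathcal H$. The cells are disjoint, so $h\ne h'$. Write $t=\gcd(h,h')$, $h=ta$, and $h'=tb$. Then $(a,b,tv)$ is a collision for some $A>A_0/4$, and $t<2H/A$. Since $t$ and $tv$ determine $v$, summing over powers of two gives
$$|V(J)\cap V(J')|\le\sum_{A_0/4<A<2H}\frac{2H}A\,|Z_A|\le CH\ell A_0^{-2/5}.\tag{7}$$

**All cells.** The set $V_H$ contains $V(J)$ for each of the $R$ cells. By (6), (7), and inclusion–exclusion,
$$|V_H|\ge H\ell R\left(\frac c{\log^4A_0}-CRA_0^{-2/5}\right).$$
Here $RA_0^{-2/5}\le A_0^{-1/15}$ and $A_0\ge C_1$. For a large enough constant $C_1$, the second term is at most half the first. Therefore $|V_H|\ge cH\ell R/\log^4(C_1R^3)\ge cH\ell R^{3/4}$. ∎

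### A.5 Proof of Theorem 4.3

**Lower bound.** Let $r=\lfloor k/4\rfloor$ and
$$w=\tfrac1r\,\mathbb 1_{[0,r)}*\bigl(\mathbb 1_{[0,r)}-\mathbb 1_{[2r,3r)}\bigr).$$
This is the difference of two triangular profiles of mass $r$, supported on $[0,2r-2]$ and $[2r,4r-2]$. So $w$ is balanced and $\|w\|_1=2r$. Cauchy–Schwarz and Parseval's identity give $\mathbb E|\hat w|\le\frac1r\sqrt r\sqrt{2r}=\sqrt2$. Lemmas 4.1 and 3.2 now give the lower bound.

For $k=4095$, the distance (4) is at most $1.05\sqrt2\,(2+\log4095)/2046<0.0075$. The construction of Appendix A.1, with $s=1$ and $\gamma=0.0075$, gives the numerical claim in Section 4.

**The tests.** For the upper bound, we may assume $n\ge k$, since otherwise the zero estimator suffices. We may also assume that $k$ is large, since otherwise the bound $O((k\sqrt n+mk)/\epsilon)$ for the standard estimator [20] suffices.

Let $\ell=\max\{1,\lfloor q/(100k)\rfloor\}$, so that $q/(200k)\le\ell\le q/k$. Partition $\{1,\ldots,q-1\}$ into cells. There are at most $200k$ of them. We apply Lemma 3.3 with $B=k/\log k$ and two kinds of test.

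- A *flat test* has $h(v)=1$, $\lambda(0)=0$, and $\lambda$ equal to a constant $\lambda_J$ on each cell $J$. We require $|\lambda_J|\le B$ and $\sum_J|\lambda_J|^2\le400k^2$.
- A *peak test* is given by at most $\log^3k$ cells and a phase $\zeta_J\in\{\pm1,\pm\mathrm i\}$ for each. Here $h(v)$ is the least useful $h\le2k^{1/10}$ such that $hv$ lies in a chosen cell $J$, and $\lambda(v)=B\zeta_J$. If there is no such $h$, then $\lambda(v)=0$.

**Sampling error.** Let $Y_J=\sum_i\mathbb 1[v_i\in J]\,e_q(-u_i)$. By independence, $\sum_J\mathbb E|Y_J-\mathbb EY_J|^2\le n$. By Cauchy–Schwarz, the expected supremum over flat tests is at most $20k\sqrt n$.

There are $\exp(O(\log^4k))$ peak tests. Each is nonzero for at most $4k^{1/10}\ell\log^3k\le q/\sqrt k$ values of $v$, and each honest $v_i$ is uniform. Bernstein's inequality and a union bound give an expected maximum of
$$O\left(B\sqrt{nk^{-1/2}\log^4k}+B\log^4k\right)=O(k\sqrt n).$$
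So $\Delta=O(k\sqrt n)$.

**Steady cells.** Fix a balanced $w$ with $\|w\|_2=1$, so that $\|w\|_1\le\sqrt k$. It remains to find a test with $\mathbb E[\phi\,Tw]\ge c\sqrt k$.

Let $G_J=\max_{\xi\in J}|\hat w(\xi)|$. Call $J$ *steady* if $|\hat w(\xi)-\hat w(\xi')|\le G_J/4$ for all $\xi,\xi'\in J$. Throughout a steady cell, $|\hat w|\ge3G_J/4$, and some fixed phase $\zeta_J\in\{\pm1,\pm\mathrm i\}$ satisfies
$$\operatorname{Re}(\zeta_J\hat w)\ge(2^{-1/2}-\tfrac14)\,G_J\ge G_J/3.$$

If $\ell=1$, every cell is steady. Otherwise $\ell\le q/(100k)$, and we use that the labels are consecutive. The polynomial $P(t)=\sum_{j<k}w_je^{2\pi\mathrm ijt}$ satisfies $P(\xi/q)=\hat w(\xi)$ and $\int_0^1|P'|^2\le(2\pi k)^2$. On an unsteady cell, $G_J\le4\int|P'|$, where the integral is over the interval spanned by $J/q$. That interval has length below $2\ell/q$, so $G_J^2\le32(\ell/q)\int|P'|^2$. These intervals are disjoint, and hence
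$$\sum_{J\text{ unsteady}}|J|\,G_J^2\le\frac{64\ell^2}q(2\pi k)^2\le\frac q2.$$
Since $\hat w(0)=0$, we have $\sum_{\xi\ne0}|\hat w(\xi)|^2=q$. Therefore
$$\frac k4\le\frac q{4\ell}\le\sum_{J\text{ steady}}G_J^2\le\frac{2q}\ell\le400k.\tag{8}$$
Call a steady cell *tall* if $G_J>\sqrt k/\log k$, and *low* otherwise. One of the two kinds contributes at least $k/8$ to the sum in (8).

**Low cells.** If the low cells do, set $\lambda_J=\sqrt k\,\zeta_JG_J$ on them and $\lambda_J=0$ elsewhere. By (8), this is a flat test. By (3),
$$\mathbb E[\phi\,Tw]\ge\frac\ell{12q}\sqrt k\sum_{J\text{ low}}G_J^2\ge c\sqrt k.$$

**Tall cells.** Otherwise, list the tall values as $G_1\ge G_2\ge\cdots$. By (8), there are at most $400\log^2k\le\log^3k$ of them. Since $\sum_jG_j^2\ge k/8$ and $\sum_jj^{-3/2}$ converges, some $R$ satisfies $R^{3/4}G_R\ge c\sqrt k$. Take the peak test on the first $R$ tall cells, with phases $\zeta_J$, and let $\Lambda$ be their union.

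Let $H$ range over the $\Omega(\log k)$ powers of two in $[k^{1/20},k^{1/10}]$. If $v\in V_H$, then $h(v)<2H$. Hence $\sum_{H:\,v\in V_H}1/H\le4/h(v)$. Lemma 4.2 gives
$$\sum_{v:\lambda(v)\ne0}\frac1{h(v)}\ge\frac14\sum_H\frac{|V_H|}H\ge c\,\ell R^{3/4}\log k.$$
By (3),
$$\mathbb E[\phi\,Tw]\ge\frac{B\,G_R}{3q}\sum_{v:\lambda(v)\ne0}\frac1{2\pi h(v)}\ge c\,\frac{k\ell}q\,R^{3/4}G_R\ge c\sqrt k.$$
Both conditions of Lemma 3.3 hold, and the upper bound follows. ∎

### A.6 Proof of Theorem 5.1 and Corollary 5.2

Applying Lemmas 3.2 and 4.1 to a maximizer in the definition of $\kappa(S)$ gives the term $\kappa(S)/\log k$. For the term $\sqrt k$, let $w$ be balanced with $2\lfloor k/2\rfloor$ entries equal to $\pm1$ and any remaining entry zero. Pairwise independence gives $\mathbb E(Tw)^2=\alpha(1-\alpha)\|w\|_2^2$. So $\mathbb E|Tw|\le\sqrt k/2$, and Lemma 3.2 applies.

For the upper bound, equip the zero-sum vectors in $\mathbb R^S$ with the norm $\mathbb E|\hat w|$. Its unit sphere has a $\frac12$-net of size at most $5^k$. For each $w'$ in the net, take a test with $h(v)=1$, $|\lambda(v)|=\kappa(S)$, and $\lambda(v)\hat w'(v)=\kappa(S)|\hat w'(v)|$. If $w$ lies on the sphere within distance $\frac12$ of $w'$, then (3) gives
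$$\mathbb E[\phi\,Tw]\ge|c_1|\,\kappa(S)\left(1-\tfrac12\right)\ge\|w\|_1/8.$$
Hoeffding's inequality and a union bound give $\Delta=O(\kappa(S)\sqrt{nk})$. Apply Lemma 3.3 with $B=\kappa(S)$.

If $S$ is Sidon, then
$$\mathbb E|\hat w|^4=\sum_{a+b=a'+b'}w_aw_bw_{a'}w_{b'}\le2\|w\|_2^4.$$
By Hölder's inequality,
$$\mathbb E|\hat w|\ge\frac{(\mathbb E|\hat w|^2)^{3/2}}{(\mathbb E|\hat w|^4)^{1/2}}\ge\frac{\|w\|_2}{\sqrt2}\ge\frac{\|w\|_1}{\sqrt{2k}}.$$
This proves the corollary. Finally, $\|w\|_\infty\le\mathbb E|\hat w|$ gives $\kappa(S)\le k$ for every $S$, and the vector in Appendix A.5 gives $\kappa(S)\ge\sqrt2\lfloor k/4\rfloor$ for consecutive labels. ∎

### A.7 Proof of Lemma 6.1

**A fixed set.** Let $\Pi=\{0,\ldots,2k-1\}$. Generate $S$ by drawing a uniform perfect matching of $\Pi$ and choosing one element from each pair by a fair coin. For $U\subseteq\Pi$, let $X_U=|U\cap S|-3|U\setminus S|$. Given the matching, each pair contributes $0$, or $-2$, or an independent uniform element of $\{1,-3\}$. Since $(e^{1/2}+e^{-3/2})/2<1$, we have $\mathbb Ee^{X_U/2}\le1$. Thus $\Pr[X_U>s]\le e^{-s/2}$.

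**The approximating sets.** For integers $1\le r\le\frac12\log_2k$, put
$$a_r=2^r/\sqrt k,\qquad t_r=\lceil512\,r/a_r^2\rceil,\qquad s_r=r^24^{-r}k.$$
Let $\mathcal A$ consist of the columns of $W$ multiplied by $\pm2$ or $\pm2\mathrm i$. Let $\mathcal N_r$ be the set of averages of $t_r$ elements of $\mathcal A$, with repetition. Counting multisets gives
$$\log|\mathcal N_r|\le t_r\log(e+4eN/t_r)=O(s_r).$$
Also $s_r\ge c\log k$ throughout the range of $r$. By a union bound, with probability at least $1-k^{-2}$ we have $X_U\le Cs_r$ for every $r$ and every set
$$U=\{j\in\Pi:|\tilde g_j|>3a_r/4\},\qquad\tilde g\in\mathcal N_r.$$
Assume that this event holds.

**One threshold.** By homogeneity, let $\|\beta\|_1=1$, and put $g=W\beta$. Then $\|g\|_\infty\le1$, and $g$ lies in the convex hull of $\mathcal A$. Let $\tilde g$ be the average of $t_r$ independent elements of $\mathcal A$ with mean $g$. Hoeffding's inequality for the real and imaginary parts gives
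$$\Pr[|\tilde g_j-g_j|>a_r/4]\le4e^{-t_ra_r^2/256}\le4^{1-r}.$$
So some $\tilde g\in\mathcal N_r$ is within $a_r/4$ of $g$ on all but $8s_r$ coordinates of $\Pi$. Apart from those coordinates, its set $U$ contains every $j\in\Pi$ with $|g_j|>a_r$, and contains no $j$ with $|g_j|\le a_r/2$. Hence
$$\#\{j\in S:|g_j|>a_r\}\le3\,\#\{j\in D:|g_j|>a_r/2\}+Cs_r.\tag{9}$$

**Summing over thresholds.** For $p\in\{1,2\}$ and $0\le x\le1$,
$$x^p\le a_1^p+\sum_r(2a_r)^p\,\mathbb 1[x>a_r],\qquad\sum_ra_r^p\,\mathbb 1[x>a_r/2]\le2(2x)^p.$$
Combining these with (9) gives
$$\|g_S\|_p^p\le C\|g_D\|_p^p+ka_1^p+C\sum_ra_r^ps_r.$$
For $p=1$, the last two terms are $O(\sqrt k\sum_rr^22^{-r})=O(\sqrt k)$, and $\|g_D\|_1\le\sqrt N\|g_D\|_2$. This proves the first inequality. For $p=2$, they are $O(\sum_rr^2)=O(\log^3k)$. Adding $\|g_D\|_2^2$ proves the second. ∎

### A.8 Proof of Theorem 6.2

**Honest reports.** By (1), a report with label $x$ satisfies
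$$\mathbb E\,e_q(u+vj)=\theta c_{-1}\,\mathbb 1[j\equiv x\ (\mathrm{mod}\ q)].$$
If $\omega(j)\ne0$, then $|j-x|\le4k-2<q$, so the congruence means $j=x$. Extend $F$ by zero to $\Omega$. Before corruption, Step 1 would return $F+\eta$, where $\mathbb E|\eta_j|^2\le16n/\theta^2$ for every $j$.

**Forged reports.** For any $v$, the vector $g_j=\omega(j)e_q(vj)$ equals $\frac1{2k}\,g'*g''$, where $g'$ and $g''$ are the restrictions of $j\mapsto e_q(vj)$ to $[0,4k-2]$ and $[-2k+1,0]$. Its support lies in $\Omega$, so this is also a cyclic convolution modulo $N$. Cauchy–Schwarz and Parseval's identity give
$$\|W^{-1}g\|_1\le\frac{\|g'\|_2\|g''\|_2}{2k}\le\sqrt2.$$
The adversary removes at most $m$ terms from the sum in Step 1 and adds at most $m$. Whatever it does, we therefore have
$$z=F+\eta+W\beta^*,\qquad\|\beta^*\|_1\le8\sqrt2\,m/\theta.$$

**Error.** Since $F_D=0$, we have $Q(\beta^*)=\|\eta_D\|_2+\|\beta^*\|_1$. The triangle inequality gives $\Psi(\beta-\beta')\le Q(\beta)+Q(\beta')$ for all $\beta,\beta'$. So $\Psi(\beta^*-\hat\beta)\le4Q(\beta^*)$. By Lemma 6.1,
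$$\|\widehat F-F\|_1\le\|\eta_S\|_1+\|(W(\beta^*-\hat\beta))_S\|_1\le C\sqrt k\,\bigl(\|\eta\|_2+\|\beta^*\|_1\bigr).$$
Since $\mathbb E\|\eta\|_2=O(\sqrt{kn}/\epsilon)$, the error bound follows.

**Running time of Step 1.** We use the Taylor-series nonuniform Fourier transform [2]. Write $v_i/q=b_i/N+\delta_i$, with $b_i$ an integer and $0\le\delta_i<1/N$. Since $|2\pi\delta_ij|\le2\pi$ on $\Omega$, the first $O(\log(2n))$ Taylor terms approximate $e^{2\pi\mathrm i\delta_ij}$ within $1/n$. The term of degree $t$ needs one pass to sum $e_q(u_i)\delta_i^t$ by the value of $b_i$, followed by one fast Fourier transform. The total cost is $O((n+k\log k)\log(2n))$. Truncation changes each $\eta_j$ by $O(1/\epsilon)$, which does not affect the error bound.

**Running time of Step 2.** We use restarted subgradient descent [21]. Let $\beta^\circ$ minimize $Q$. By the second inequality of Lemma 6.1, every $\beta$ satisfies
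$$\|\beta-\beta^\circ\|_2=\frac{\|W(\beta-\beta^\circ)\|_2}{\sqrt N}\le\rho(\beta):=\frac{2C(\log k)^{3/2}\,Q(\beta)}{\sqrt N}.$$
The function $Q$ is convex and $L$-Lipschitz with $L=2\sqrt N$. Starting from $\beta$, take $t$ subgradient steps with step size $\rho(\beta)/(L\sqrt t)$. By the standard guarantee, the best iterate $\beta'$ satisfies $Q(\beta')\le Q(\beta^\circ)+L\rho(\beta)/\sqrt t$. For a suitable $t=O(\log^3k)$, this gives
$$Q(\beta')\le Q(\beta^\circ)+Q(\beta)/2.$$

Begin at $\beta=0$, where $Q(0)\le\|(z-W\beta^\circ)_D\|_2+\sqrt N\|\beta^\circ\|_1\le\sqrt N\,Q(\beta^\circ)$. After $\log_2N$ such rounds, the objective is at most $3Q(\beta^\circ)$. Each of the $O(\log^4k)$ steps uses $O(1)$ fast Fourier transforms, for a total of $O(k\log^5k)$ operations. ∎
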